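\documentclass[12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}{Statement}
\newtheorem{conjecture}{Conjecture}
\newtheorem{question}{Question}
\renewcommand{\theconjecture}{\Alph{conjecture}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A_n}
\newcommand{\CMI}{\mathrm{CMI}_{\Dist}(\Alg)}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm H}
\newcommand{\norm}[1]{\lVert #1\rVert}
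\DeclareMathOperator{\Log}{Log}

\title[Sharp bounds on the information complexity of proper learners]
{Sharp bounds on the information complexity of proper learners for VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the tradeoff between training error and conditional mutual
information (CMI) for proper learners of classes of VC dimension $d$. Given $n$
realizable examples and a budget of $k$ training errors, the minimax CMI is of
order $(d\Lambda)^2/(k+d\Lambda)$, up to an additive $O(d)$, where
$\Lambda=\log(en/d)$. Thus the impossibility theorem of \citet{HDMR20}, stated
for $O(d)$ errors, persists up to $o(d\log^2 n)$ errors and no further. We also
prove the agnostic conjecture of \citet{SZopen}: every VC class has a proper
learner with CMI $O(d)$ and excess empirical risk $O(\sqrt{d/n})$. Finally, we
give a consistent improper learner with CMI $O(d(\log^* n)^2)$.
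\end{abstract}

\maketitle

\section{Introduction}

\citet{SZ20} bound the generalization error of a learning algorithm by its
conditional mutual information (CMI), and construct, for each class of VC
dimension $d$, an empirical risk minimizer with CMI $O(d\log n)$.
\citet{SZopen} ask whether a proper learner can achieve $O(d)$ if it is allowed
a little training error. For the realizable case, \citet{HDMR20} answer in the
negative: with $O(d)$ training errors, no bound depending on $d$ alone is
possible. Their proof combines a CMI generalization bound with the sample
complexity lower bound of \citet{BHMZ20}. This route gives no information once
the number of errors exceeds a constant multiple of $d\log n$.

Later positive results either restrict the class or weaken the measure of
information. \citet{HDMR21} bound CMI by the size of a stable compression scheme
and by the star number. \citet{HMRD22} recover the optimal realizable rate from a
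leave-one-out variant of CMI. Most recently, \citet{HW26} give an improper
learner whose \emph{evaluated} CMI, which sees only the losses on the
supersample, is $O(d)$ in the realizable case. They leave the question for CMI
itself open. To our knowledge, the logarithmic bound of \citet{SZ20} has remained
the best one for general VC classes, whether or not the learner is proper.

In this paper, we find the whole tradeoff between CMI and training error for
proper learners in the realizable case (Theorem~\ref{thm:main}). In particular,
CMI $O(d)$ is attainable, and its price is $\Theta(d\log^2(n/d))$ training
errors. The method behind the upper bound has two more consequences. It settles
the agnostic question of \citet{SZopen} affirmatively
(Theorem~\ref{thm:agnostic}), and it lowers the bound for consistent improper
learners from $O(d\log n)$ to $O(d(\log^*n)^2)$ (Theorem~\ref{thm:improper}).
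The last section describes what remains open.

\section{Preliminaries}

Let $\Dist$ be a distribution on $\ZZ=\XX\times\{0,1\}$. The \emph{supersample}
$Z=(Z_{u,i})_{u\in\{0,1\},i\in[n]}$ has i.i.d.\ entries with law $\Dist$. An
independent uniform $U\in\{0,1\}^n$ splits it into the training sample
$S_n=(Z_{U_i,i})_{i}$ and the \emph{ghost sample} $S'_n=(Z_{1-U_i,i})_i$. For a
possibly randomized learner $\Alg$,
\[
\CMI=I(\Alg(S_n);U\mid Z).
\]
The learner is \emph{proper} for $\HS\subseteq\{0,1\}^{\XX}$ if its output always
lies in $\HS$.

Write $L_s(h)$ for the \emph{number} of examples in a sample $s$ that $h$
misclassifies, $R_\Dist(h)$ for the probability that $h$ misclassifies a draw
from $\Dist$, and $s_{-i}$ for $s$ with its $i$th example deleted. We call $s$
(respectively $\Dist$) \emph{realizable} if $L_s$ (respectively $R_\Dist$)
vanishes somewhere on $\HS$. Throughout, $d\ge1$ is the VC dimension of $\HS$,
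$n\ge d$, and
\[
m=n/d,\qquad \Lambda=\log(em).
\]
Logarithms are natural, $\Ent$ is entropy, and $\kl$ is binary relative entropy.
The letters $c,C$ denote positive universal constants, which may change from line
to line.

Following \citet{SZ20}, we fix a well-ordering of $\HS$ and take the resulting
learners to be measurable, as is automatic for countable $\XX$. A sample $s$
partitions any nonempty $G\subseteq\HS$ into \emph{cells}, according to the
vector of predictions on $s$. The first member of a cell is its
\emph{representative}. Two cells form an \emph{edge in direction $i$} if their
prediction vectors differ in coordinate $i$ only. Let $\Pi(s)$ be the number of
cells of $\HS$.

We use three classical facts. First, by the Sauer--Shelah lemma \citep{Sauer72},
$\log\Pi(s)\le d\Lambda$ when $|s|=n$, and for samples of any length
\begin{equation}\label{eq:sauer}
\log\Pi(s)\le d\,g(|s|/d),\qquad\text{where } g(x)=1+\log(1+x).
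\end{equation}
Second, any $N$ cells span at most $dN$ edges \citep{HLW94}. Integrating this
bound over the superlevel sets of a weight function $w\ge0$ on cells gives
\begin{equation}\label{eq:edges}
\sum_{\text{edges }\{G,G'\}}\min\{w(G),w(G')\}\le d\sum_G w(G).
\end{equation}
Third, by the $\epsilon$-net theorem \citep{HW87,BEHW89} applied to symmetric
differences, $t\ge1$ i.i.d.\ draws from any distribution $P$ on $\XX$ satisfy
\begin{equation}\label{eq:net}
\EE\sup_{h,h'} P(h\ne h')\le C\,\frac dt\log\Big(2+\frac td\Big)
=O\big((d/t)^{3/4}\big),
\end{equation}
where the supremum is over pairs $h,h'\in\HS$ that agree on all $t$ draws.

\section{Conjectures}

\citet{HDMR20} gather the realizable conjectures of \citet{SZopen} into one
statement, which in our notation reads as follows.

\begin{statement}\label{st:one}
For some function $f$ and constant $C$, every class of VC dimension $d$ has a
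proper learner such that, for all $n\ge d$, $\CMI\le f(d)$ for every $\Dist$ and
$\EE L_s(\Alg(s))\le Cd$ for every realizable $s\in\ZZ^n$.
\end{statement}

Their main theorem is that Statement~\ref{st:one} is false. It does not bear on
the agnostic case, where the natural allowance for training error is larger.

\begin{conjecture}[\citealp{SZopen}]\label{conj:agnostic}
Every class of VC dimension $d$ has a proper learner such that, for all $n\ge d$,
$\CMI\le Cd$ for every $\Dist$ and, for every $s\in\ZZ^n$,
\[
\tfrac1n\EE L_s(\Alg(s))\le\min_{h\in\HS}\tfrac1nL_s(h)+C\sqrt{d/n}.
\]
\end{conjecture}

They also suggest that properness is the only obstruction in the realizable case.

\begin{conjecture}[{\citealp[Conj.~2]{HDMR20}}]\label{conj:improper}
Every class of VC dimension $d$ has a learner, not necessarily proper, with
$\CMI\le Cd$ and $\EE L_{S_n}(\Alg(S_n))\le Cd$ for every realizable $\Dist$.
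\end{conjecture}

\section{The Price of Proper Learning}

Our main result identifies the error budget at which Statement~\ref{st:one} turns
from false to true, along with the optimal CMI for all smaller budgets.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for every
$d\ge1$.
\begin{enumerate}
\item[(a)] There is a class of VC dimension $d$ such that, for all $n\ge d$ and
$k\ge0$, every proper learner with $\EE L_{S_n}(\Alg(S_n))\le k$ for all
realizable distributions satisfies, for some realizable $\Dist$,
\[
\CMI\ge c\,\frac{(d\Lambda)^2}{k+d\Lambda}-d .
\]
\item[(b)] For every class of VC dimension $d$ and all $n\ge d$ and $k\ge0$,
there is a proper learner with $\EE L_s(\Alg(s))\le k$ for all realizable
$s\in\ZZ^n$ that satisfies, for every $\Dist$,
\[
\CMI\le C\,\frac{(d\Lambda)^2}{k+d\Lambda}+Cd .
\]
\end{enumerate}
\end{theorem}

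\begin{corollary}
Statement~\ref{st:one} remains false when the budget $Cd$ is replaced by any
function of $(d,n)$ that is $o(\log^2n)$ for fixed $d$. It becomes true, with $f$
linear, when the budget is $d\log^2(en/d)$.
\end{corollary}

For $k$ below a small multiple of $d\Lambda$, part (a) is a quantitative form of
the result of \citet{HDMR20}, and part (b) is the bound of \citet{SZ20}. The new
content lies in larger $k$. We prove (a) here and (b) in the next section.

The hard class is of the kind used by \citet{DS14} and \citet{BHMZ20}: a proper
learner must pick a point on which to err. The new ingredient is a prior on the
masses of these points under which every point that looks light is probably
heavier than it looks. The output then betrays the training sample, much as in
the fingerprinting arguments of \citet{SU17} and \citet{ADHLR24}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
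Let $\XX$ consist of the integer triples $(b,M,j)$ with $b\in[d]$, $M\ge1$ and
$0\le j\le M$. We call $b$ the \emph{block} of the point, and call the point an
\emph{anchor} if $j=0$ and a \emph{leaf} otherwise. A hypothesis chooses integers
$1\le J_b\le M_b$ for every block $b$, and predicts $1$ exactly on the points
$(b,M_b,0)$ and $(b,M_b,J_b)$. If two points of one block can both be labeled
$1$, then they are a leaf and its anchor, and labeling the leaf $1$ forces the
same label on the anchor. So no two points of a block are shattered. The $d$
points $(b,1,0)$ are shattered, and hence the VC dimension is $d$.

\emph{Parameters.} The claim is trivial for $m<e$ if $c\le1/2$. Otherwise, set
\[
\tau=\frac{\log m}{8},\qquad K=2+\Big\lfloor\frac{10k}{d\tau}\Big\rfloor,\qquad
a=\frac\tau K,\qquad M=\lceil10e^{7\tau}\rceil .
\]
Since $\Lambda/16\le\tau\le\Lambda/8$, we have
$ad\ge(d\Lambda)^2/(2560(k+d\Lambda))$. It therefore suffices to show
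$\CMI\ge ad/1000-d$, and we may assume $a\ge1000$. Then $\tau=aK\ge2000$, and
since $m=e^{8\tau}$,
\begin{equation}\label{eq:params}
aK(K-1)>\frac{10k}d,\qquad MaK^2\le\frac m{4K},\qquad \frac{16K^2}m\le0.01 .
\end{equation}

\emph{The prior.} Give each leaf $(b,M,j)$, for $b\in[d]$ and $j\in[M]$, an
independent \emph{level} in $\{0,\dots,K\}$, equal to $r$ with probability
proportional to $e^{7ar}$. The distribution $\Dist$ gives mass $1/d$ to each
block. A leaf of level $r$ has mass $ar^2/n$ and label $0$, and the rest of the
block's mass is on the anchor $(b,M,0)$, with label $1$. By \eqref{eq:params},
the expected number of occurrences of this anchor in $S_n$ is between
$m(1-\frac1{4K})$ and $m$, whatever the levels.

If every block has a leaf of level $0$, then $\Dist$ is realizable. Let $\PP$ be
the joint law of the levels, $Z$, $U$ and $W=\Alg(S_n)$ when every block is
conditioned to have such a leaf. Let $\PP_b$ be the same law with the
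conditioning dropped in block $b$ only. Level $0$ has prior probability at least
$e^{-7\tau}/2$, so $\PP$ and $\PP_b$ are within $e^{-5}<0.01$ in total variation.

Let $N_{b,j}$ be the number of occurrences of $(b,M,j)$ in $S_n$. Let $F_b$ be
the event that $m/2\le N_{b,0}\le m(1+\frac1{4K})$ and that $W$ makes at most
$aK(K-1)$ training errors in block $b$. This event is determined by $(S_n,W)$.
The inequalities of Chebyshev and Markov, with \eqref{eq:params}, give
\begin{equation}\label{eq:Fb}
\sum_b\PP(F_b)\ge(1-0.01-0.1)\,d .
\end{equation}
On $F_b$, the hypothesis $W$ must be correct on the anchor, because $m/2>aK^2$.
So it chooses $M_b=M$ and a leaf $J_b$ with $N_{b,J_b}\le aK(K-1)$. Define the
\emph{apparent level} of this leaf to be the least integer $r\ge0$ with
$N_{b,J_b}\le ar(r+1)$. It is at most $K-1$.

\emph{The apparent level is often wrong.} Under $\PP_b$, condition on a value of
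$(S_n,W)$ in $F_b$, and then on the levels of all leaves other than $(b,M,J_b)$.
Write $N=N_{b,J_b}$. Given $S_n$, the output is independent of the levels. Hence
the remaining level equals $r$ with conditional probability proportional to
\[
\pi(r)=e^{7ar}\,(ar^2)^{N}\,(\nu-ar^2)^{N_{b,0}},
\]
where $0^0=1$ and $\nu$ is $m$ minus the expected counts of the other leaves of
the block. Now let $r$ be the apparent level, and compare $\pi(r+1)$ with
$\pi(r)$. If $r\ge1$, then $N>ar(r-1)$, and the logarithm of the second factor
increases by
\[
2N\log\Big(1+\frac1r\Big)\ge\frac{2ar(r-1)}{r+1}\ge 2a(r-2).
\]
If $r=0$, then $N=0$ and the increase is $0$, which is again at least $2a(r-2)$.
The logarithm of the third factor decreases by at most
\[
\frac{N_{b,0}\,a(2r+1)}{\nu-a(r+1)^2}
\le a(2r+1)\frac{1+\frac1{4K}}{1-\frac1{4K}}
\le a(2r+1)\Big(1+\frac1K\Big)\le a(2r+3).
\]
Since $7a+2a(r-2)-a(2r+3)=0$, we have $\pi(r+1)\ge\pi(r)$. The apparent level is
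therefore correct with conditional probability at most $1/2$.

Let $F_b'\subseteq F_b$ be the event that the apparent level is incorrect. We
have shown that $\PP(F_b\setminus F'_b)\le0.51$, and so \eqref{eq:Fb} yields
$\sum_b\PP(F'_b)\ge0.38\,d$.

\emph{A test statistic.} For a hypothesis $h$, let $A_b$ and $A'_b$ count the
examples of $S_n$ and $S'_n$, respectively, that lie in block $b$, have label
$0$, and are misclassified by $h$. Define $Y(h)\in\mathbb R^d$ by
\[
Y_b(h)=\frac{A_b-A_b'}{\sqrt{A_b+A_b'}},\qquad\text{with }0/0=0 .
\]
Take $h=W$. On $F'_b$, we have $A_b=N_{b,J_b}$. The true level $r$ of the chosen
leaf is at least $1$, since leaves of level $0$ are never sampled, and
$|A_b-ar^2|\ge ar$, since $r$ is not the apparent level. Given the levels, $S_n$
and $W$, the ghost count $A'_b$ is binomial with mean $ar^2$. So
$|A'_b-ar^2|\le ar/2$ with probability at least $1-4/a\ge0.99$, in which case
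\[
Y_b(W)^2\ge\frac{|A_b-A'_b|^2}{|A_b-A'_b|+2A'_b}
\ge\frac{(ar/2)^2}{ar/2+3ar^2}\ge\frac a{14}.
\]
Thus $\EE\norm{Y(W)}^2\ge ad/40$ under $\PP$. Fix levels for which $\Dist$ is
realizable and this inequality holds conditionally.

\emph{From the statistic to CMI.} Fix $Z$ and $h$, which fixes every $A_b+A'_b$.
For $\gamma\in\mathbb R^d$, let $\phi$ equal $\gamma_b/\sqrt{A_b+A'_b}$ on the
examples counted by $A_b+A'_b$, and $0$ on all others. Then
\[
\langle\gamma,Y(h)\rangle=\sum_i(-1)^{U_i}\big(\phi(Z_{0,i})-\phi(Z_{1,i})\big)
\]
is a Rademacher sum whose squared coefficients add up to at most
$2\norm\gamma^2$. Taking $\gamma$ to be standard Gaussian, we obtain
\[
\EE_Ue^{\norm{Y(h)}^2/8}=\EE_\gamma\EE_Ue^{\langle\gamma,Y(h)\rangle/2}
\le\EE_\gamma e^{\norm\gamma^2/4}=2^{d/2}.
\]
The Donsker--Varadhan inequality, applied conditionally on $Z$, now gives
\[
\CMI\ge\frac18\EE\norm{Y(W)}^2-\frac d2\log2\ge\frac{ad}{320}-d. \qedhere
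\]
\end{proof}

\begin{remark}[Evaluated CMI]
The statistic $Y(W)$ depends on $W$ only through its losses on the supersample.
Part (a) therefore holds for evaluated CMI as well.
\end{remark}

\begin{remark}[The risk of proper learners with small CMI]\label{rem:risk}
For fixed $Z$ and $h$, the bound $\cosh x\le e^{x^2/2}$ gives
$\EE_U\exp(\frac12L_{S_n}(h)-\frac32L_{S'_n}(h))\le1$. By Donsker--Varadhan,
\[
\EE L_{S_n}(W)\le3n\,\EE R_\Dist(W)+2\,\CMI .
\]
So, on the class above and for large $n/d$, every proper learner with CMI $O(d)$
has worst-case expected risk $\Omega(d\Lambda^2/n)$. This exceeds the risk of an
arbitrary empirical risk minimizer by a factor of order $\Lambda$.
\end{remark}

\section{A Matching Proper Learner}

All of our upper bounds come from stability under the deletion of one example,
measured by the squared Hellinger distance
$\hel(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$. Bounding information by stability
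in this way follows \citet{RRTWX16}, \citet{FS18} and \citet{HDMR21}. The form
below allows adaptive composition, in the spirit of the Hellinger chain rule of
\citet{Jayram09}.

\begin{lemma}\label{lem:stability}
Suppose that $\Alg$ draws $W_1,\dots,W_T$ in turn and returns a function of them,
where $W_t$ has a finitely supported conditional law $P_t$ determined by the
input $s$ and $W_{<t}$. Let $Q_{t,i}$ be finitely supported distributions
determined by $s_{-i}$ and $W_{<t}$. Then, with $s=S_n$,
\[
\CMI\le4\sum_{t=1}^T\EE\sum_{i=1}^n\hel(P_t,Q_{t,i}).
\]
\end{lemma}

\begin{proof}
The bits of $U$ are independent given $Z$, so
$\CMI\le\sum_iI(W_{\le T};U_i\mid Z,U_{-i})$. Fix $i$ and consider the martingale
$p_t=\PP(U_i=1\mid Z,U_{-i},W_{\le t})$, with $p_0=1/2$. The $i$th term equals
\[
\EE\,\kl(p_T\|\tfrac12)\le4\,\EE(p_T-\tfrac12)^2=4\sum_t\EE(p_t-p_{t-1})^2 .
\]
Condition on $(Z,U_{-i},W_{<t})$. This fixes $p=p_{t-1}$, the distribution
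$Q=Q_{t,i}$, and the values $P^0,P^1$ that $P_t$ takes when $U_i=0,1$. By Bayes'
rule, the conditional expectation of $(p_t-p)^2$ is
\begin{align*}
\sum_w\frac{p^2(1-p)^2(P^1(w)-P^0(w))^2}{pP^1(w)+(1-p)P^0(w)}
&\le p(1-p)\,\hel(P^1,P^0)\\
&\le p\,\hel(P^1,Q)+(1-p)\,\hel(P^0,Q).
\end{align*}
The first step uses $p(1-p)(\sqrt x+\sqrt y)^2\le px+(1-p)y$. The second bounds
the variance of the random vector $\sqrt{P^{U_i}}$ by its second moment about
$\sqrt Q$. The last expression is the conditional expectation of $\hel(P_t,Q)$.
\end{proof}

We work with square roots of unnormalized weights, viewed as Euclidean vectors.
For $\alpha\in[0,1]$ and $v\ne0$, let $\Phi_\alpha(v)=\norm v^{\alpha-1}v$, so
that $\Phi_0$ is normalization. For nonzero $v,v'$,
\begin{equation}\label{eq:lip}
\norm{\Phi_\alpha(v)-\Phi_\alpha(v')}\le2\norm v^{\alpha-1}\norm{v-v'}.
\end{equation}
To see this, put $t=\norm{v'}/\norm v$. The vector $\norm v^{\alpha-1}v'$ is at
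distance $\norm v^{\alpha-1}\norm{v-v'}$ from $\Phi_\alpha(v)$. Its distance from
$\Phi_\alpha(v')$ is $\norm v^\alpha|t-t^\alpha|\le\norm v^\alpha|t-1|$, which is
no larger.

For nonempty $G\subseteq\HS$ and $\lambda\in(0,1]$, define
$v^\lambda_{G,s}(h)=e^{-\lambda L_s(h)/2}$ if $h$ represents a cell of $G$ on
$s$, and $v^\lambda_{G,s}(h)=0$ otherwise. The squared entries are the weights of
the exponential mechanism \citep{MT07}, on a support that depends on the data.
The next lemma shows that this dependence costs only $O(d)$.

\begin{lemma}\label{lem:gibbs}
For every sample $s$,
\[
\sum_i\norm{v^\lambda_{G,s}-v^\lambda_{G,s_{-i}}}^2
\le\sum_hv^\lambda_{G,s}(h)^2\,\big(ed+\lambda^2L_s(h)\big).
\]
\end{lemma}

\begin{proof}
Deleting example $i$ merges the two cells of each edge in direction $i$ and
leaves the other cells intact. In each merged pair, the entry of the later
representative drops to zero. The squared entries at the two ends of an edge are
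within a factor $e^\lambda\le e$ of each other. So by \eqref{eq:edges}, these
drops contribute at most $ed\norm{v^\lambda_{G,s}}^2$, summed over all $i$. A
surviving representative has its entry multiplied by $e^{\lambda/2}\le1+\lambda$
if it errs on example $i$, and by $1$ otherwise. This accounts for the second
term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $k<4d\Lambda$, return the first empirical risk minimizer, as in \citet{SZ20}.
It represents a cell on the supersample, so $\CMI\le d\log(2em)\le2d\Lambda$,
which suffices.

Otherwise let $\lambda=4d\Lambda/k\le1$. Give each representative $h$ on $s$ the
weight $e^{-\lambda L_s(h)}$, give an extra symbol $\bot$ the weight $1/m$, and
let $\Gamma$ be the total weight. Draw $W$ with probability proportional to
weight. Return $W$, or a fixed member of $\HS$ if $W=\bot$. With the convention
$L_s(\bot)=0$, we have $\Ent(W)\ge\lambda\EE L_s(W)+\log\Gamma$. Since
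$\Gamma\ge1/m$, every sample satisfies
\[
\lambda\,\EE L_s(W)\le\log(1+\Pi(s))+\log m\le2d\Lambda .
\]
If $s$ is realizable, then $\Gamma\ge1$ and $\PP(W=\bot)\le d/n$. The expected
number of errors is then at most $2d\Lambda/\lambda+d\le k$.

Let $P$ be the law of $W$, and define $Q_i$ by the same formulas from $s_{-i}$,
keeping $\lambda$ and $m$. By \eqref{eq:lip} with $\alpha=0$ and
Lemma~\ref{lem:gibbs}, for every $s$,
\[
\sum_i\hel(P,Q_i)\le4\big(ed+\lambda^2\EE L_s(W)\big)
\le4ed+\frac{32(d\Lambda)^2}{k}.
\]
Lemma~\ref{lem:stability}, with $T=1$, completes the proof.
\end{proof}

\section{Proper Learning in the Agnostic Case}

\begin{theorem}\label{thm:agnostic}
Conjecture~\ref{conj:agnostic} is true.
\end{theorem}

The learner builds nested covers from a small subsample, as one would from public
data in private learning \citep{ABM19}. It then descends through the covers with
one temperature per scale. Such chained exponential weights appear in
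\citet{CL99} and \citet{AA20}. In contrast with \citet{HGKS20}, who chain the
generalization bound, we use chaining inside the learner and bound its ordinary
CMI. Our subsample is not public, and the key point is that sampling it at rate
$m^{-1/3}$ divides its information cost, $d\Lambda$, by a factor of order
$\log m$. (See \citealp{Blanc23}, for another use of subsampling as a source of
stability.)

\begin{proof}
If $m<512$, return a fixed hypothesis. Otherwise, let
$J=\lfloor\frac23\log_2m\rfloor$ and, for $j\in[J]$,
\[
\rho_j=2^j/m,\qquad\beta_j=2^{j/4}/\sqrt m .
\]
Then $\rho:=\rho_J\le m^{-1/3}\le1/8$ and $\sum_j\beta_j\le7m^{-1/3}\le1$.

\emph{The learner.} Fix $s=((x_i,y_i))_{i\in[n]}$. Draw
$\xi=(\xi_1,\dots,\xi_n)$ uniformly from $[0,1]^n$, and let $T_0=\emptyset$ and
$T_j=\{i:\xi_i\le\rho_j\}$. The cells of $\HS$ on the examples indexed by $T_j$
form level $j$ of a tree, ordered by inclusion, with root $G_0=\HS$. For a cell
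$G$ at level $J$, let $V_J(G)$ be the value of $L_s$ at its representative. For
$G$ at level $j-1$, let
\[
V_{j-1}(G)=-\frac1{\beta_j}\log\sum_{G'\text{ child of }G}e^{-\beta_jV_j(G')}.
\]
Walk down from the root, moving from $G_{j-1}$ to a child $G_j$ with probability
$\exp(-\beta_j(V_j(G_j)-V_{j-1}(G_{j-1})))$. Return the representative $W$ of
$G_J$.

Let $\Delta_j$ be the largest number of indices $i\in[n]$ at which two members of
one level-$j$ cell disagree. For $j\ge1$, Chebyshev's inequality gives
$\PP(|T_j|<2^{j-1}d)\le4\cdot2^{-j}$. Given $|T_j|=t$, the set $T_j$ is uniform,
and so can be coupled to contain $t$ i.i.d.\ uniform indices. Applying
\eqref{eq:net} to the empirical distribution, and using $\Delta_j\le n$, we get
\begin{equation}\label{eq:diam}
\EE\Delta_j\le Cn\,2^{-3j/4}\qquad(0\le j\le J).
\end{equation}

\emph{Training error.} The value of a cell is at most that of each child, so
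$V_0(G_0)\le\min_hL_s(h)+\Delta_J$. Given $\xi$, the expectation of
$\beta_j(V_j(G_j)-V_{j-1}(G_{j-1}))$ is the conditional entropy of $G_j$ given
$G_{j-1}$. By \eqref{eq:sauer} and the concavity of $g$, its average over $\xi$
is at most $d\,g(2^j)\le3dj$. Telescoping,
\[
\EE L_s(W)-\min_hL_s(h)\le\EE\Delta_J+\sum_{j=1}^J\frac{3dj}{\beta_j}
\le C\frac n{\sqrt m}+Cd\sqrt m=2C\sqrt{dn}.
\]

\emph{Information.} Let $P$ be the law of $W$, and $P_i$ its law given
$i\notin T_J$. Let $Q_i$ be its law given $i\notin T_J$ when $L_{s_{-i}}$
replaces $L_s$ in the definition of $V_J$. Then $Q_i$ depends only on $s_{-i}$,
and $\hel(P,Q_i)\le2\,\hel(P,P_i)+2\,\hel(P_i,Q_i)$. By
Lemma~\ref{lem:stability}, it remains to show that each of these two terms sums
to $O(d)$ over $i$.

For the first term, let $\pi_i(w)=\PP(i\in T_J\mid W=w)$. Then
$P_i(w)=P(w)(1-\pi_i(w))/(1-\rho)$, and $|1-\sqrt x|\le|1-x|$ gives
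\[
\hel(P,P_i)\le2\,\EE(\pi_i(W)-\rho)^2 .
\]
The second derivative of $\kl(\cdot\|\rho)$ at $x$ is at least $1/x$. By Taylor's
formula, for all $p\in[0,1]$,
\[
\kl(p\|\rho)\ge(p-\rho)^2\int_0^1\frac{1-t}{\rho+t}\,dt
\ge(p-\rho)^2\Big(\log\frac1\rho-1\Big)\ge(p-\rho)^2\,\frac{\log m}6 .
\]
The events $\{i\in T_J\}$ are independent, and $W$ always represents a cell on
the full sample $s$. Therefore
\[
\sum_i\EE\,\kl(\pi_i(W)\|\rho)=\sum_iI\big(W;\mathbf 1\{i\in T_J\}\big)
\le I(W;T_J)\le\log\Pi(s)\le d\Lambda .
\]
Together, these give $\sum_i\hel(P,P_i)\le12d\Lambda/\log m\le24d$.

For the second term, fix $\xi$ and $i$, and let
$\ell_i(h)=\mathbf 1\{h(x_i)\ne y_i\}$. For $\theta\in[0,1]$, let $P^\theta$ be
the law of $W$ when $L_{s_{-i}}+\theta\ell_i$ replaces $L_s$. Note that $W$
determines the path $(G_j)$, and that $P^1$ does not depend on $i$. Backward
induction on $j$ shows that $\partial_\theta V_j(G_j)=M_j$, where
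$M_j=\EE^\theta[\ell_i(W)\mid G_j]$. Hence
\[
\partial_\theta\log P^\theta(W)=-\sum_j\beta_j(M_j-M_{j-1}).
\]
This is at most $1$ in absolute value, so $P^\theta\le eP^1$. The increments
$M_j-M_{j-1}$ are orthogonal under $P^\theta$. Moreover, if $h_{j-1}$ is the
representative of $G_{j-1}$, then
\[
\EE^\theta(M_j-M_{j-1})^2\le\EE^\theta\,\mathrm{Var}^\theta(\ell_i(W)\mid G_{j-1})
\le P^\theta\big(W(x_i)\ne h_{j-1}(x_i)\big).
\]
By Cauchy--Schwarz,
\[
\hel(P^1,P^0)\le\frac14\int_0^1\EE^\theta\big(\partial_\theta\log P^\theta(W)\big)^2d\theta
\le\sum_j\beta_j^2\,P^1\big(W(x_i)\ne h_{j-1}(x_i)\big).
\]
Summed over $i$, the right side is at most $\sum_j\beta_j^2\Delta_{j-1}$.
Finally, $P_i$ and $Q_i$ are the averages of $P^1$ and $P^0$ over $\xi$ given
$i\notin T_J$, an event of probability at least $1/2$. The joint convexity of
$\hel$ and \eqref{eq:diam} yield
\[
\sum_i\hel(P_i,Q_i)\le2\sum_j\beta_j^2\,\EE\Delta_{j-1}
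\le C\frac nm\sum_j2^{-j/4}=O(d). \qedhere
\]
\end{proof}

\section{The Advantage of Improper Learning}

We return to the realizable case and show that improper learners escape the
tradeoff of Theorem~\ref{thm:main} almost entirely. Let
$\Log x=\max\{1,\log x\}$, let $\Log^{(j)}$ be its $j$th iterate, and let
$\log^*x$ be the least $j\ge1$ with $\Log^{(j)}x=1$.

\begin{theorem}\label{thm:improper}
Let $\HS$ have VC dimension $d$, and let $n\ge d$.
\begin{enumerate}
\item[(a)] There is a learner that makes no training errors on realizable samples
and has $\CMI\le Cd\,(\log^*(n/d))^2$ for every realizable $\Dist$.
\item[(b)] For each $j\ge1$, there is a learner with $\CMI\le Cj^2d$ and
$\EE L_{S_n}(\Alg(S_n))\le C_j\,d\Log^{(j)}(n/d)$ for every realizable $\Dist$,
where $C_j$ depends only on $j$.
\end{enumerate}
\end{theorem}

The building block selects a hypothesis that is accurate on two samples $E$ and
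$F$ at once, with a number of errors on $E$ governed by the size of $E$ alone.
Given parameters $1\le A\le B$, set $\lambda=1/A$, $\alpha=1/B$ and $\mu=1/B^2$.
For $G\subseteq\HS$, abbreviate $v_G=v^\mu_{G,F}$, and define
\[
\Psi=\sum_Ge^{-\lambda L_E(G)/2}\,\Phi_\alpha(v_G),\qquad
P_{E,F}(h)=\frac{\Psi(h)^2}{\norm\Psi^2}.
\]
Here $G$ ranges over the cells of $\HS$ on $E$, and $L_E(G)$ is the common value
of $L_E$ on $G$.

\begin{lemma}\label{lem:two}
Suppose that the concatenation of $E$ and $F$ is realizable, and let
$\kappa=\log\Pi(E)+B^{-1}\log\Pi(F)$. Let $h\sim P_{E,F}$, and let $Q_i$ be the
distribution obtained after deleting the $i$th example of the concatenation. Then
\[
\EE L_E(h)\le A\kappa,\qquad\EE L_F(h)\le B^3\kappa,\qquad
\sum_i\hel(P_{E,F},Q_i)\le C(d+\kappa/A).
\]
\end{lemma}

\begin{proof}
The cell $G$ containing $h$ is drawn with probability proportional to
$w(G)=e^{-\lambda L_E(G)}\norm{v_G}^{2\alpha}$. By realizability, the total
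weight $\Gamma=\norm\Psi^2$ is at least $1$. We have
\begin{align*}
\Ent(G)&=\lambda\EE L_E(h)-\alpha\EE\log\norm{v_G}^2+\log\Gamma,\\
\Ent(h\mid G)&=\mu\EE L_F(h)+\EE\log\norm{v_G}^2 .
\end{align*}
Thus $\lambda\EE L_E(h)+\alpha\mu\EE L_F(h)\le\Ent(G)+\alpha\Ent(h\mid G)\le\kappa$.
This proves the first two claims. It also shows that $\lambda^2\EE L_E(h)$ and
$\mu^2\EE L_F(h)$ are both at most $\kappa/A$.

Let $\Psi_i$ be the vector $\Psi$ computed without example $i$. By \eqref{eq:lip}
with exponent $0$, it suffices to prove
$\sum_i\norm{\Psi-\Psi_i}^2\le C\Gamma(d+\kappa/A)$. Deleting an example of $F$
does not change the cells on $E$. Applying \eqref{eq:lip} and
Lemma~\ref{lem:gibbs} within each cell,
\[
\sum_{i\in F}\norm{\Psi-\Psi_i}^2\le4\Gamma\big(ed+\mu^2\EE L_F(h)\big).
\]

For $i\in E$, let $\Psi'_i$ be obtained from $\Psi$ by replacing $L_E$ with
$L_{E_{-i}}$ while keeping the cells. As in Lemma~\ref{lem:gibbs},
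$\sum_{i\in E}\norm{\Psi-\Psi'_i}^2\le\Gamma\lambda^2\EE L_E(h)$. To pass from
$\Psi'_i$ to $\Psi_i$, we merge each edge $\{G,G'\}$ in direction $i$. Say
$\norm{v_G}\ge\norm{v_{G'}}$. The vector $v_{G\cup G'}$ arises from $v_G+v_{G'}$
by erasing, for each prediction vector on $F$ that occurs in both cells, the later
of its two representatives. These two have equal entries, so
$\norm{v_{G\cup G'}-v_G}^2\le2\norm{v_{G'}}^2$. By \eqref{eq:lip},
\begin{align*}
\norm{\Phi_\alpha(v_G)+\Phi_\alpha(v_{G'})-\Phi_\alpha(v_{G\cup G'})}
&\le\norm{v_{G'}}^\alpha+2\sqrt2\,\norm{v_G}^{\alpha-1}\norm{v_{G'}}\\
&\le4\norm{v_{G'}}^\alpha .
\end{align*}
The edge therefore contributes at most $16e\min\{w(G),w(G')\}$ to
$\norm{\Psi'_i-\Psi_i}^2$. By \eqref{eq:edges},
$\sum_{i\in E}\norm{\Psi'_i-\Psi_i}^2\le16ed\,\Gamma$, and the claim follows.
\end{proof}

As in the boosting procedure of \citet{Schapire90}, we now train new hypotheses
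on the mistakes of earlier ones, and then recurse on the region where they
disagree.

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Let $N_0=m$ and $N_{t+1}=(\log N_t)^6$, stopping at the first index $q$ with
$N_q\le e^{64}$. If $q=0$, the first empirical risk minimizer has CMI $O(d)$ and
proves both claims, so assume $q\ge1$. For $t<q$ we have $1\le N_{t+1}\le N_t/e$,
and for $t<q-1$ we have $N_{t+2}=(6\log\log N_t)^6\le C\log N_t$. It follows that
$q\le C\log^*m$, and that $q-p\le\log N_p$ for all $p<q$.

\emph{The learner.} Fix $r\in[q]$. We draw hypotheses $h_{p,t}$, for
$0\le p\le t<r$, in lexicographic order. Let $\XX_0=\XX$, and let $\XX_{p+1}$ be
the set of points of $\XX_p$ on which $h_{p,p},\dots,h_{p,r-1}$ are not
unanimous. Let $T_p$ consist of the training examples with input in $\XX_p$. For
$p\le t\le r$, let $E_{p,t}$ consist of the examples of $T_p$ misclassified by
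all of $h_{p,p},\dots,h_{p,t-1}$, so that $E_{p,p}=T_p$. We draw $h_{p,t}$ from
$P_{E,F}$ with
\[
E=E_{p,t},\qquad F=T_p\setminus E_{p,t},\qquad A=2\log N_t,\qquad B=2\log N_p .
\]
The last group has only one hypothesis, so $\XX_r=\emptyset$. Let $\hat h$
predict, on $\XX_p\setminus\XX_{p+1}$, the unanimous label of group $p$. Every
training error of $\hat h$ lies in some $E_{p,r}$.

\emph{Training error.} We show by induction, in the order of construction, that
\begin{equation}\label{eq:sizes}
\EE|T_p|\le dN_p\qquad\text{and}\qquad\EE|E_{p,t}|\le dN_t .
\end{equation}
Initially $|T_0|=n=dN_0$. Suppose that \eqref{eq:sizes} holds when $h_{p,t}$ is
drawn. Since $g(x)\le2\log x$ for $x\ge e^{64}$, \eqref{eq:sauer} and Jensen's
inequality give $\EE\kappa\le dA+d\le2dA$. By Lemma~\ref{lem:two},
\[
\EE|E_{p,t+1}|\le2dA^2\le dN_{t+1},\qquad
\EE L_{T_p}(h_{p,t})\le4dB^4=64\,d(\log N_p)^4 .
\]
Each example of $T_{p+1}$ is misclassified by one of the at most $\log N_p$
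members of group $p$. So $\EE|T_{p+1}|\le64\,d(\log N_p)^5\le dN_{p+1}$, which
completes the induction. In particular, $\EE L_{S_n}(\hat h)\le rdN_r$.

\emph{Information.} The parameters $A$ and $B$ are nonrandom. Whether an example
belongs to $E$, to $F$, or to neither is determined by that example and the
hypotheses already drawn. So the law obtained by deleting example $i$ is an
admissible reference distribution in Lemma~\ref{lem:stability}, and it equals
$P_{E,F}$ when the example lies outside $T_p$. By Lemma~\ref{lem:two} and
$\EE\kappa\le2dA$, each of the at most $r^2$ draws contributes $O(d)$ to the
bound in Lemma~\ref{lem:stability}. The total is $O(r^2d)$.

For (b), return $\hat h$ with $r=\min\{2j,q\}$, for which
$rN_r\le C_j\Log^{(j)}m$.

For (a), take $r=q$ and add a last, deterministic step that produces the set of
training examples misclassified by $\hat h$. Return $\hat h$ with its predictions
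corrected on this set. As reference for index $i$, use the point mass at the set
computed from $s_{-i}$. The two sets coincide unless $\hat h$ errs on example
$i$, and $\hel\le2$ always. The last step thus adds at most
$8\,\EE L_{S_n}(\hat h)\le8e^{64}qd$ to the bound, for a total of $O(q^2d)$.
\end{proof}

\section{Discussion}

For proper learners, the agnostic and realizable cases turn out to have opposite
answers. In the agnostic case, Theorem~\ref{thm:agnostic} and the generalization
bound $\sqrt{2\CMI/n}$ of \citet{SZ20} recover the optimal expected excess risk
$O(\sqrt{d/n})$. In the realizable case, a proper learner can have CMI $O(d)$,
but by Remark~\ref{rem:risk} it must then, on some classes, be less accurate than
empirical risk minimization.

For improper learners, Theorem~\ref{thm:improper} does not settle
Conjecture~\ref{conj:improper}. It misses by a factor $(\log^*n)^2$ in the CMI
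or, alternatively, by an arbitrarily often iterated logarithm in the training
error. The bound of \citet{HDMR21} in terms of stable compression size cannot
close this gap, since \citet{HS26} show that stable schemes may need
$\Omega(d^2)$ examples. Even the following weaker question appears to be open.

\begin{question}
Is there a function $f$ such that every class of VC dimension $d$ has a
consistent, possibly improper, learner with $\CMI\le f(d)$ for all $n$ and all
realizable $\Dist$?
\end{question}

By Theorem~\ref{thm:improper}, the optimal CMI in any counterexample would have
to diverge no faster than $(\log^*n)^2$.

\end{document}
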